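# Tuning-Free Maximum Likelihood Training of Log-Concave Latent Variable Models with Finitely Many Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coin betting can train latent variable models without a learning rate, but its existing guarantee concerns infinitely many particles and assumes an unverified property of transport maps. We give a modified algorithm, Coin Langevin EM, whose analysis needs neither. Suppose that the negative joint log-density is jointly convex, that its squared gradient is bounded by an affine function of its value, and that a maximum likelihood estimate exists. With exact gradients, $N$ particles, $T$ iterations and no knowledge of the model's constants, the expected excess free energy is $\tilde O(T^{-1/2}+d_\theta/N)$, where $d_\theta$ is the number of parameters. The same argument gives a parameter-free regret bound over probability measures that a single particle attains. In particular, given a bound on the stochastic gradients, one chain samples a log-concave target at the rate known for optimally tuned Langevin Monte Carlo, up to a logarithm. Our bounds involve the distance from a starting point to the posterior. Population-limit bounds involve the Wasserstein distance from an initial distribution, which can be much smaller. We prove that, in sufficiently high dimension, no algorithm that sees this distribution only through its particles can attain such a bound.

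## 1 INTRODUCTION

Consider a model $p_\theta(z,x)$ with parameters $\theta\in\mathbb R^{d_\theta}$, latent variables $z\in\mathbb R^{d_z}$ and fixed data $x$. Marginal maximum likelihood estimation (MMLE) asks for

$$\theta_*\in\arg\max_\theta\, p_\theta(x),\qquad p_\theta(x)=\int p_\theta(z,x)\,dz,$$

together with the posterior $\pi_*=p_{\theta_*}(\cdot\,|x)$. Both are found by minimizing one free energy functional (Neal and Hinton, 1998). Particle methods do this by discretizing a gradient flow (Kuntz et al., 2023; Akyıldız et al., 2023). They need learning rates for the parameters and the particles, and good values depend on the unknown solution.

Sharrock, Dodd and Nemeth (2024) proposed Coin EM, which replaces the learning rates by betting strategies (Orabona and Pál, 2016). Their Theorem 2 gives a rate $\tilde O(T^{-1/2})$ for jointly log-concave models with bounded gradients. It applies to an idealized algorithm with infinitely many particles. It also requires the maps produced by the algorithm to compose almost consistently with optimal transport maps (their Assumption 8). Removing this assumption is left open there. Sharrock and Nemeth (2025) later obtained guarantees for a different adaptive step size, which is again defined through the laws of the iterates.

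We ask whether an implementable betting algorithm can achieve this rate under assumptions on the model alone, and what is lost by having finitely many particles.

**Our contributions.** We change the betting potential and add noise to the gamblers' running sums. We then prove three results.

1. *One particle suffices for parameter-free sampling* (Theorem 1). For convex potentials with a known bound on the stochastic gradients, one chain has a coin betting regret bound against every reference density with finite entropy and second moment.
2. *Tuning-free MMLE is possible with finitely many particles* (Theorem 2). For jointly convex models satisfying a gradient growth condition, Coin Langevin EM has global error $\tilde O(T^{-1/2}+d_\theta/N)$. It uses $N$ exact gradients per iteration and is given no constant of the model. Neither strong convexity nor smoothness is required.
3. *Adaptivity to the initial distribution is lost* (Theorem 3). In high dimension, no algorithm that sees the initial distribution only through $N$ draws can adapt to its Wasserstein distance from the target. This holds even for convex Lipschitz potentials with exact gradients.

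We do not prove that Coin EM converges in its original form.

## 2 MAXIMUM LIKELIHOOD TRAINING WITHOUT LEARNING RATES

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|X\|_k=(\mathbb E|X|^k)^{1/k}$, and $[T]=\{1,\dots,T\}$. We identify measures with their densities. The symbol $H$ denotes entropy, differential or discrete, and $W_2$ the quadratic Wasserstein distance. For a convex function $V$, $V^*$ is its conjugate and $\nabla V$ is a fixed measurable choice of subgradient. The letter $C$ denotes a universal constant that may change between lines.

### 2.1 The Free Energy

Put $V(\theta,z)=-\log p_\theta(z,x)$. For a density $\mu$ with finite first moment, the free energy is

$$\mathcal F(\theta,\mu)=\int V(\theta,z)\,\mu(dz)-H(\mu).$$

Its minimum is $\mathcal F_*=-\log p_{\theta_*}(x)$, and

$$\mathcal F(\theta,\mu)-\mathcal F_*=\log\frac{p_{\theta_*}(x)}{p_\theta(x)}+\mathrm{KL}\big(\mu\,\|\,p_\theta(\cdot\,|x)\big).$$

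A bound on this gap therefore controls both the likelihood and the posterior approximation.

### 2.2 Betting on Probability Measures with One Particle

A potential-based gambler records the sum $S_t$ of past negative gradients and bets $\nabla\Psi_t(S_t)$, where the convex function $\Psi_t$ represents wealth. We account for the entropy by perturbing $S_t$ before each bet.

We describe the method for a vector $w\in\mathbb R^n$ split into blocks $w^b$ of dimensions $n_b$. Each block has its own gambler and an integer clock $v^b_t$. For a fixed $\varepsilon>0$, set

$$\sigma_t=\sqrt{t+3},\qquad \rho_t^b=\varepsilon\sqrt{v_t^b},\qquad \Psi_t(s)=\sum_b n_b\,\sigma_t\cosh\big(|s^b|/\rho_t^b\big).$$

> **Algorithm 1: Coin Langevin**
>
> **Input:** starting point $w_0$, scale $\varepsilon>0$. Set $S_1=0$ and $v_1^b=4$.
>
> For $t=1,\dots,T$:
>
> 1. Draw $\tau_t\sim\mathrm{Exp}(1)$ and $\xi_t\sim\mathcal N(0,I_n)$ independently. Set $Y_t=S_t+\sqrt{2\tau_t}\,[\nabla^2\Psi_t(S_t)]^{-1/2}\xi_t$.
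> 2. Bet $w_t=w_0+\nabla\Psi_t(Y_t)$, and observe a gradient $g_t$ at $w_t$.
> 3. Set $\omega_t=\min\{1,\min_b\rho_t^b/(2|g_t^b|)\}$ and $\hat g_t=\omega_tg_t$.
> 4. Set $S_{t+1}=Y_t-\hat g_t$ and $v_{t+1}^b=v_t^b+\big\lceil\max\{v_t^b/\sigma_t^2,\ |\hat g_t^b|^2/\varepsilon^2\}\big\rceil$.

We call round $t$ *clipped* if $\omega_t<1$. If $|g_t|\le\varepsilon$ always, then $v_t^b=t+3$ and no round is clipped. We treat this case first.

**Theorem 1.** *Let $V_1,\dots,V_T$ be fixed convex $L$-Lipschitz functions on $\mathbb R^d$. Run Algorithm 1 with one block, $w_0=z_0$ and $\varepsilon=L$. Suppose that $|g_t|\le L$, and that the mean of $g_t$ given $Y_t$ and the past lies in $\partial V_t(w_t)$. Let $\mu_t$ be the law of $w_t$, and put $\mathcal F_t(\mu)=\int V_t\,d\mu-H(\mu)$. For every density $\nu$ with finite entropy and second moment,*

$$\sum_{t=1}^T\big[\mathcal F_t(\mu_t)-\mathcal F_t(\nu)\big]\le\sqrt{T+4}\left[18d+\int L|u-z_0|\,\operatorname{arsinh}\frac{L|u-z_0|}{d}\,\nu(du)\right].\tag{1}$$

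*In particular, suppose that $V_t=V$ and that $\pi\propto e^{-V}$ is a probability density. With $D=W_2(\delta_{z_0},\pi)$,*

$$\mathrm{KL}\Big(\frac1T\sum_{t=1}^T\mu_t\,\Big\|\,\pi\Big)\le\frac{\sqrt{T+4}}{T}\,LD\Big(18+\operatorname{arsinh}\frac{LD}{d}\Big).\tag{2}$$

We prove this in App. B.2. For comparison, Langevin Monte Carlo started from $\mu_0$ attains a bound of order $LW_2(\mu_0,\pi)/\sqrt T$ when its step size is tuned using $W_2(\mu_0,\pi)$ (Durmus et al., 2019). For a deterministic start, (2) matches this up to a logarithm that does not grow with $T$.

Two observations drive the proof. First, we track the maximal correlation $\sup_{u\sim\nu}\mathbb E\langle S_t,u\rangle$, where the supremum is over couplings. Its increments telescope even though the optimal coupling changes in every round. We therefore never compose transport maps. Second, the exponential time $\tau_t$ makes the expected increase of a convex function under the noise at least the expected weighted trace of its Hessian *at the perturbed point*. The Monge–Ampère equation then turns this increase into entropy, although the noise depends on the state.

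### 2.3 Minimizing the Free Energy using Coin Langevin EM

For MMLE we use one gambler for the parameter and one for the whole particle cloud. They play against the replicated energy

$$U(\theta,z^1,\dots,z^N)=\sum_{i=1}^NV(\theta,z^i).$$

> **Algorithm 2: Coin Langevin EM**
>
> **Input:** $\theta_0$, $z_0$, number of particles $N$, number of iterations $T$, any small $\varepsilon>0$.
>
> 1. Run Algorithm 1 from $w_0=(\theta_0,z_0,\dots,z_0)$, with the two blocks $\theta$ and $(z^1,\dots,z^N)$, and with gradients $g_t^\theta=\sum_i\nabla_\theta V(\theta_t,z_t^i)$ and $g_t^z=(\nabla_zV(\theta_t,z_t^i))_{i\in[N]}$.
> 2. Draw $J$ uniformly from $[T]$. If round $J$ was clipped, repeat both steps independently. Otherwise return $(\hat\theta,\hat z^1,\dots,\hat z^N)=w_J$.

Our assumptions concern only the model.

**Assumption 1.** The function $V:\mathbb R^{d_\theta}\times\mathbb R^{d_z}\to\mathbb R$ is convex, and $p_\theta(x)$ has a finite maximum, attained at $\theta_*$.

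**Assumption 2.** We have $\inf V>-\infty$. There are $L_\theta,L_z\ge\varepsilon$ and $M_\theta,M_z\ge0$ such that every subgradient $(g^\theta,g^z)$ of $V$, at every point $(\theta,z)$, satisfies

$$|g^b|^2\le L_b^2+M_b\big(V(\theta,z)-\inf V\big),\qquad b\in\{\theta,z\}.$$

**Remark 1.** Under Assumption 1, Assumption 2 holds whenever $V$ is the sum of a convex Lipschitz function and a convex function with Lipschitz gradient (App. A.1). This covers Gaussian and Laplace priors with unknown location. It includes the toy hierarchical model and the logistic regression model in Secs. 4.1 and 4.2 of Sharrock et al. (2024).

Let $D_\theta=|\theta_*-\theta_0|$ and $D_z=W_2(\delta_{z_0},\pi_*)$, and define

$$\Delta=\sum_{b\in\{\theta,z\}}\big(L_bD_b+M_bD_b^2\big),\qquad \Lambda=\log\Big(TN(d_\theta+\Delta)\sum_b\frac{L_b^2+M_b}{\varepsilon^2}\Big).$$

**Theorem 2.** *There is a universal constant $C$ with the following property. Suppose that Assumptions 1 and 2 hold, that $N\ge1$, and that $T\ge C\Lambda^2$. Then each run of Algorithm 2 returns with probability at least $1/2$. If $\hat\mu$ denotes the conditional law of $\hat z^1$ given $\hat\theta$, then*

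$$\mathbb E\,\mathcal F(\hat\theta,\hat\mu)-\mathcal F_*\le C\Big(\frac{\Lambda^2\Delta}{\sqrt T}+\frac{\Lambda\,d_\theta}{N}\Big).$$

The proof is in App. B.3. The algorithm is given none of $L_b$, $M_b$ and $D_b$. Each block's constants multiply only its own distance, so the relative scale of parameters and latent variables needs no tuning. Making $\varepsilon$ very small costs only logarithmic factors.

The proof does not compare the particles with a mean-field limit. They interact only through $\theta$ and quantities that the entropy calculation handles exactly, apart from two integer clocks. The finite-particle error is the entropy cost of $\theta$ and of these clocks, shared among $N$ particles.

For Lipschitz models with known gradient bounds, App. A.2 gives a variant with $T$ particles whose bound does not involve $d_\theta$.

**Computational Complexity.** Each block of $\nabla^2\Psi_t$ is a multiple of the identity plus a rank-one matrix. An iteration therefore takes $N$ gradient evaluations and $O(N(d_\theta+d_z))$ arithmetic operations. The cost of Coin EM is quadratic in $N$.

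### 2.4 The Price of Finitely Many Particles

Suppose that $z_0$ in Theorem 1 is drawn from a distribution $\mu_0$. Let $s_\pi^2$ be the trace of the covariance of $\pi$. Averaging (2) over $z_0$ gives

$$\mathrm{KL}=\tilde O\Big(\frac{L\,W_2(\mu_0,\pi)}{\sqrt T}+\frac{L\,s_\pi}{\sqrt T}\Big).\tag{3}$$

The second term is absent from the bound for tuned Langevin Monte Carlo. Population-limit analyses of tuning-free methods also aim for the first term alone. Our last result shows that finitely many particles cannot achieve this.

An *$(N,T)$-algorithm* is any randomized procedure that receives $N$ independent draws from $\mu_0$ and has no other access to $\mu_0$. It makes at most $NT$ adaptive queries for the exact value and a subgradient of $V$, and outputs a point. We write $\hat\mu$ for the law of that point.

**Theorem 3.** *There are universal constants $c,C_0>0$ with the following property. Let $A\ge1$, $N\ge1$, $T\ge C_0A^2$ and $d\ge C_0A^4N^3T$, and put $L=c\sqrt{dT}/A$. For every $(N,T)$-algorithm, there are a convex $L$-Lipschitz function $V$ on $\mathbb R^d$ and a distribution $\mu_0$ with finite second moment such that $\pi\propto e^{-V}$ has $s_\pi\le3\sqrt d$ and*

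$$\mathrm{KL}(\hat\mu\,\|\,\pi)>A\,\frac{L\,W_2(\mu_0,\pi)}{\sqrt T}+cL.$$

We prove this in App. B.4. The excess $cL$ grows without bound with the dimension. For $N=1$ and $d=\lceil C_0A^4T\rceil$, it is at least a constant times $A^{-2}Ls_\pi/\sqrt T$. Taking $A$ polylogarithmic shows that, for one particle, the second term of (3) is necessary in the worst case up to logarithms.

The obstruction is that a few draws from a good initial distribution look like a few draws from a discrete one. In the first case the algorithm should barely move. In the second it must move far enough to create entropy.

## 3 RELATED WORK

**Comparison with Sharrock et al. (2024) and Sharrock and Nemeth (2025).** The use of two interacting gamblers to minimize the free energy is due to Sharrock et al. (2024), building on coin sampling (Sharrock and Nemeth, 2023). We keep this structure, but replace the kernel by noise and change the betting rule. Sharrock and Nemeth (2025) recover tuned Langevin rates, up to logarithms, using a step size built from Wasserstein distances between the laws of the iterates. Their implementation substitutes particle averages. Theorem 3 limits what any such substitution can retain.

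**Particle methods for MMLE.** Replicating the latent variables goes back at least to Doucet et al. (2002), and Akyıldız et al. (2023) apply Langevin dynamics to the replicated energy. Their finite-particle bounds, and those of Caprio et al. (2025), assume strong convexity and smoothness, with step sizes restricted by the corresponding constants. The variant in App. A.2 uses the virtual particles of Das and Nagaraj (2023).

**Learning-rate free methods and mirror Langevin dynamics.** Hyperbolic potentials appear in Ghai et al. (2020), potentials scaled by $\sqrt t$ in Zhang et al. (2022), and clipping for unknown gradient bounds in Cutkosky (2019). Carmon and Hinder (2024) study the price of adaptivity in Euclidean stochastic optimization. Our hard instance uses a maximum of hidden linear functions, an idea of Nemirovski and Yudin (1983).

Algorithm 1 can also be read as a mirror Langevin scheme (Zhang et al., 2020) with a changing mirror map. Our analysis is closest to those of Durmus et al. (2019) and Ahn and Chewi (2021). The latter use an exact state-dependent diffusion step, which the exponential time lets us avoid. The identity behind that step is the Stein identity for the Laplace distribution (Pike and Ren, 2014).

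## 4 DISCUSSION

**Summary.** With a suitable potential and noise, coin betting trains jointly log-concave models satisfying Assumption 2 at the rate $\tilde O(T^{-1/2}+d_\theta/N)$. No learning rate or transport assumption is needed. In high dimension, particles alone cannot adapt to the quality of the initial distribution.

**Limitations and Future Work.** Our positive results require convexity, and Theorem 2 requires exact gradients. We do not claim that $T^{-1/2}$ is optimal. When regularity constants are known, proximal samplers have better dependence on small target accuracies (Fan et al., 2023; Chen et al., 2026), and tuned Langevin methods can exploit smoothness more fully. Theorem 3 does not cover algorithms that are given the density of $\mu_0$. We have not tested the algorithms numerically.

## A ADDITIONAL THEORETICAL RESULTS

### A.1 Verifying the Growth Condition

Let $V=V_1+V_2$, where both terms are convex, $V_1$ is $L$-Lipschitz and $\nabla V_2$ is $M$-Lipschitz, with $M>0$. For any subgradient $g$ at $w=(\theta,z)$,

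$$V(w+y)\le V(w)+\langle g,y\rangle+2L|y|+M|y|^2/2.$$

Integrating over latent displacements $y$, and using the symmetry $y\mapsto-y$, gives

$$p_{\theta_*}(x)\ge p_\theta(x)\ge e^{-V(w)}\int_{\mathbb R^{d_z}} e^{-2L|y|-M|y|^2/2}\,dy.$$

Hence $\inf V>-\infty$. Minimizing the first display over $y$ gives $|g|^2\le8L^2+4M(V(w)-\inf V)$. This proves Remark 1.

### A.2 A Bound Independent of the Parameter Dimension

Suppose that $|\nabla_\theta V|\le L_\theta$ and $|\nabla_zV|\le L_z$, with both bounds known. Run $T$ one-block copies $z^1,\dots,z^T$ of Algorithm 1 from $z_0$, with independent noise and $\varepsilon=L_z$. In round $t$, copy $i$ receives $\nabla_zV(\theta_t,z_t^i)$. The parameter uses each copy once:

$$\theta_t=\theta_0+\nabla\Phi_t(s_t),\qquad \Phi_t(s)=\sigma_t\cosh\frac{|s|}{L_\theta\sigma_t},\qquad s_t=-\sum_{j<t}\nabla_\theta V(\theta_j,z_j^j).$$

Let $\mu_t$ be the conditional law of $z_t^t$ given the noise of copies $1,\dots,t-1$.

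**Proposition 1.** *Under Assumption 1 and these gradient bounds,*

$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal F(\theta_t,\mu_t)-\mathcal F_*\le\frac{\sqrt{T+4}}{T}\Big[14+L_\theta D_\theta\operatorname{arsinh}(L_\theta D_\theta)+L_zD_z\Big(18+\operatorname{arsinh}\frac{L_zD_z}{d_z}\Big)\Big].$$

*Proof.* See App. B.2. ∎

## B PROOFS OF THEORETICAL RESULTS

We use the following standard results.

**(F1)** Let $f,\nu$ be densities with finite second moments, with $f>0$. There is a finite convex function $\varphi$ such that $\nabla\varphi$ transports $f$ to $\nu$ optimally for the quadratic cost. Moreover, $f=\nu(\nabla\varphi)\det\nabla^2\varphi$ almost everywhere, where $\nabla^2\varphi$ is the Alexandrov Hessian (Villani, 2003, Theorems 2.12 and 4.8).

**(F2)** A log-concave random vector $Z$ satisfies $\|Z\|_4\le C\|Z\|_2<\infty$ (Borell, 1974).

**(F3)** A standard Gaussian $\gamma$ satisfies $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$ (Talagrand, 1996).

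**(F4)** Let $k\ge j$, and consider a $k\times j$ matrix of independent standard Gaussians. Each of the bounds $s_{\min}\ge\sqrt k-\sqrt j-t$ and $s_{\max}\le\sqrt k+\sqrt j+t$ on its singular values fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

### B.1 A Regret Inequality

**Lemma 1.** *Let $\Psi(s)=\kappa\sigma\cosh(|s|/\rho)$ on $\mathbb R^m$, where $\kappa,\rho>0$ and $\sigma\ge2$.*

*(a) The function $\log\det\nabla^2\Psi$ is convex and $(m/\rho)$-Lipschitz. Also $|\nabla\Psi|\le\Psi/\rho$ and $\Psi^*(u)\le\rho|u|\operatorname{arsinh}(\rho|u|/(\kappa\sigma))$.*

*(b) Let $\kappa=m$ and $\zeta=\sqrt{2\tau}\,[\nabla^2\Psi(s)]^{-1/2}\xi$, with $\tau,\xi$ as in Algorithm 1. Then $\mathbb E|\zeta|^2\le\rho^2$ and $\mathbb E\Psi(s+\zeta)\le\Psi(s)+m+2m/\sigma$.*

*(c) Let $0<\delta\le1/4$ and $|g|^2\le\delta\rho^2$. Let $\tilde\Psi$ have the same $\kappa$, with parameters $\tilde\sigma\le\sigma\sqrt{1+\delta}$ and $\tilde\rho\ge\rho\sqrt{1+\delta}$. Then*

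$$\tilde\Psi(s-g)\le\Psi(s)-\langle g,\nabla\Psi(s)\rangle+7\kappa\sigma\delta.$$

*Proof.* Rescale so that $\rho=1$, and put $\psi(s)=\cosh|s|$.

(a) With $r=|s|$, the eigenvalues of $\nabla^2\psi$ are $\cosh r$, once, and $\sinh(r)/r$, with multiplicity $m-1$. In particular, $\nabla^2\psi\succeq I$. Both eigenvalues are moment generating functions of symmetric laws on $[-1,1]$. Their logarithms are therefore convex, nondecreasing and 1-Lipschitz on $r\ge0$, which gives the first claim. The other claims follow by differentiation.

For (b) and (c) we use a representation of $\psi$ along lines. For every $s$ and unit vector $e$, there is a finite positive measure $\beta$ on $[-1,1]$ such that

$$\psi(s+xe)=\int \exp(xy)\,\beta(dy)\qquad\text{for all }x\in\mathbb R.\tag{4}$$

Indeed, after a shift of $x$, the left side equals

$$\cosh\sqrt{x^2+a^2}=\tfrac12\operatorname{tr}\exp\begin{pmatrix}x&a\\a&-x\end{pmatrix}$$

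for some $a\ge0$. Apply the Lie product formula to the diagonal and off-diagonal parts of this matrix. Each approximant is a nonnegative combination of functions $\exp(xy)$ with $|y|\le1$, of total weight $\cosh a$. Weak compactness gives (4).

(b) Put $R^2=\zeta^\top\nabla^2\psi(s)\zeta=2\tau|\xi|^2/(m\sigma)$. Then $|\zeta|\le R$ and $\mathbb ER^2=2/\sigma\le1$. For $|y|\le1$ we have $\cosh(xy)-1\le y^2(\cosh x-1)$. So (4) gives

$$\frac{\psi(s+\zeta)+\psi(s-\zeta)}2-\psi(s)\le R^2\,\frac{\cosh|\zeta|-1}{|\zeta|^2}\le\cosh R-1.$$

Since $\mathbb E\tau^k=k!$ and $\mathbb E|\xi|^{2k}\le m^k(2k-1)!!$, we have $\mathbb ER^{2k}\le(2k)!\,\sigma^{-k}$. Hence $\mathbb E\cosh R-1\le1/(\sigma-1)$. Multiply by $m\sigma$ and use the symmetry of $\zeta$.

(c) For $|y|\le1$ we have $1+y\ge(1-y^2)e^y$. Applying (4) in the direction of $-g$ gives

$$\psi(s)-\langle g,\nabla\psi(s)\rangle\ge(1-\delta)\,\psi(s-g).$$

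It remains to show that, for all $r\ge0$,

$$\sqrt{1+\delta}\,\cosh\frac r{\sqrt{1+\delta}}-(1-\delta)\cosh r\le7\delta.$$

The coefficient of $r^{2k}/(2k)!$ on the left is $c_k=(1+\delta)^{1/2-k}-1+\delta$. We have $c_0\le3\delta/2$ and $c_1\le\delta$. Bernoulli's inequality and $\delta\le1/4$ give $c_2\le0$, and $c_k\le-\delta/2$ for $k\ge3$. The left side is thus at most $\delta(3/2+r^2/2-r^6/1440)\le7\delta$. ∎

**Lemma 2.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be convex, let $B\succ0$, and let $\zeta=\sqrt{2\tau}B^{1/2}\xi$. For every $s$,*

$$\mathbb E\varphi(s+\zeta)-\varphi(s)\ge\mathbb E\operatorname{tr}\big(B\nabla^2\varphi(s+\zeta)\big).$$

*Proof.* First let $\varphi$ be smooth, with bounded derivatives of positive order. Put $k(r)=\mathbb E\varphi(s+\sqrt{2r}B^{1/2}\xi)$. The heat equation gives

$$k'(r)=\mathbb E\operatorname{tr}\big(B\nabla^2\varphi(s+\sqrt{2r}B^{1/2}\xi)\big).$$

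Since $\mathbb Ek(\tau)-k(0)=\int_0^\infty e^{-r}k'(r)\,dr=\mathbb Ek'(\tau)$, the claim holds with equality.

Next let $\varphi$ be convex and Lipschitz. Its mollifications converge uniformly. Their Hessians are positive semidefinite and converge almost everywhere to $\nabla^2\varphi$. Fatou's lemma gives the claim.

In general, apply this to $\varphi_j=\inf_y\{\varphi(y)+j|\cdot-y|\}\le\varphi$. For large $j$, this function is convex and Lipschitz, and it agrees with $\varphi$ on any given ball. Use Fatou's lemma again. ∎

Now consider Algorithm 1 with arbitrary adapted gradients, and translate so that $w_0=0$. Let $\mathcal A_t$ be the event that round $t$ is not clipped. Define

$$\delta_t^b=\max\{\sigma_t^{-2},\,|\hat g_t^b|^2/(\rho_t^b)^2\}\le\tfrac14,\qquad \mathrm{err}_t=9\sigma_t\sum_bn_b\delta_t^b.$$

Then $v_{t+1}^b\ge(1+\delta_t^b)v_t^b$ and $\sigma_{t+1}^2\le(1+\delta_t^b)\sigma_t^2$. Lemma 1(b) and (c) give

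$$\mathbb E\Psi_{t+1}(S_{t+1})\le\mathbb E\Psi_t(S_t)+n+\mathbb E\,\mathrm{err}_t-\mathbb E\langle\hat g_t,w_t\rangle,\qquad\Psi_1(S_1)=2n.\tag{5}$$

For each $t$, the vector of clocks $v_t=(v_t^b)_b$ takes finitely many values, and $\hat g_t$ is bounded. By induction, the expectations in (5) are finite and $w_t$ is integrable. Also $Y_t$ has a positive density, a finite second moment and finite entropy. Let $q_t$ be the conditional density of $w_t$ given $v_t$.

**Lemma 3.** *Let $\nu$ be a density with finite entropy and second moment. There are random vectors $u,u_1,\dots,u_T$, each with law $\nu$ and with $u_t$ a function of $Y_t$, such that*

$$\sum_{t=1}^T\mathbb E\Big[\langle\hat g_t,w_t-u_t\rangle+\mathbf 1_{\mathcal A_t}\log\frac{q_t(w_t)}{\nu(u_t)}\Big]\le\mathbb E\Psi_{T+1}^*(u)+2n+\sum_{t=1}^T\Big(\mathbb E\,\mathrm{err}_t+H(v_t)+2n\sqrt{\mathbb P(\mathcal A_t^c)}\Big).$$

*Proof.* Let $\mathsf C(X)$ be the maximum of $\mathbb E\langle X,u\rangle$ over couplings of $X$ with $u\sim\nu$. Let $f_t$ be the density of $Y_t$. Take $\varphi_t$ from (F1), and set $u_t=\nabla\varphi_t(Y_t)$. The pair $(S_{t+1},u_t)$ is one admissible coupling, so

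$$\mathsf C(S_{t+1})\ge\mathsf C(Y_t)-\mathbb E\langle\hat g_t,u_t\rangle.\tag{6}$$

Young's inequality and its equality case give

$$\mathsf C(S_t)\le\mathbb E\varphi_t(S_t)+\int\varphi_t^*\,d\nu,\qquad\mathsf C(Y_t)=\mathbb E\varphi_t(Y_t)+\int\varphi_t^*\,d\nu.$$

These terms are finite. Indeed, $\varphi_t(Y_t)$ lies between an affine function of $Y_t$ and $\varphi_t(0)+\langle u_t,Y_t\rangle$, and $\mathbb E\varphi_t(S_t)\le\mathbb E\varphi_t(Y_t)$ by Jensen's inequality.

Apply Lemma 2 conditionally on the past, with $B_t=[\nabla^2\Psi_t(S_t)]^{-1}$. On $\mathcal A_t$ use $\operatorname{tr}M\ge n+\log\det M$ for $M=B_t^{1/2}\nabla^2\varphi_t(Y_t)B_t^{1/2}$. Off $\mathcal A_t$ use $\operatorname{tr}M\ge0$. By (F1),

$$\mathsf C(Y_t)-\mathsf C(S_t)\ge\mathbb E\,\mathbf 1_{\mathcal A_t}\big[n+\log\det B_t+\log f_t(Y_t)-\log\nu(u_t)\big].$$

Let $P_t$ be the probability mass function of $v_t$. Given $v_t$, the map $\nabla\Psi_t$ is a fixed diffeomorphism. Keeping only the realized value of $v_t$ in the mixture $f_t$ gives

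$$f_t(Y_t)\ge P_t(v_t)\,q_t(w_t)\det\nabla^2\Psi_t(Y_t).$$

Put $X_t=\log\det\nabla^2\Psi_t(Y_t)-\log\det\nabla^2\Psi_t(S_t)$. Lemma 1(a) and Jensen's inequality give $\mathbb EX_t\ge0$. Lemma 1(a) and (b) give $\|X_t\|_2\le n$. Hence

$$\mathbb E\,\mathbf 1_{\mathcal A_t}(n+X_t)\ge n-2n\sqrt{\mathbb P(\mathcal A_t^c)}.$$

Also $\mathbb E\,\mathbf 1_{\mathcal A_t}\log P_t(v_t)\ge-H(v_t)$. Therefore

$$\mathsf C(Y_t)-\mathsf C(S_t)\ge n+\mathbb E\,\mathbf 1_{\mathcal A_t}\log\frac{q_t(w_t)}{\nu(u_t)}-H(v_t)-2n\sqrt{\mathbb P(\mathcal A_t^c)}.\tag{7}$$

Combine (5), (6) and (7), and sum over $t$. The terms $n$ in (5) and (7) cancel, and $\mathsf C(S_1)=0$. Finally, couple $u\sim\nu$ optimally with $S_{T+1}$. Then

$$\mathsf C(S_{T+1})-\mathbb E\Psi_{T+1}(S_{T+1})\le\mathbb E\Psi_{T+1}^*(u).\qquad∎$$

### B.2 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Here $v_t=t+3$ and no round is clipped. So $H(v_t)=0$, $q_t=\mu_t$ and $\mathrm{err}_t=9d/\sigma_t$. Because $u_t$ is a function of $Y_t$, unbiasedness and convexity give

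$$\mathbb E\langle g_t,w_t-u_t\rangle\ge\int V_t\,d\mu_t-\int V_t\,d\nu.$$

The left side of Lemma 3 is thus at least the left side of (1). On the right, $2d+9d\sum_{t\le T}\sigma_t^{-1}\le18d\sqrt{T+4}$, and Lemma 1(a) bounds $\Psi_{T+1}^*$. This proves (1).

For (2), take $\nu=\pi$. Use the convexity of KL and the concavity of $y\mapsto\sqrt y\operatorname{arsinh}\sqrt y$. Integration by parts gives $d=\int\langle\nabla V,z-z_0\rangle\,d\pi\le LD$. ∎

*Proof of Proposition 1.* Fix a deterministic sequence $\theta_1,\dots,\theta_T$, and let $z_t\sim\mu_t$ be one copy driven by it. Apply Lemma 3 with $\nu=\pi_*$. Joint convexity gives

$$\mathcal F(\theta_t,\mu_t)-\mathcal F_*\le\Big\langle\int\nabla_\theta V(\theta_t,\cdot)\,d\mu_t,\ \theta_t-\theta_*\Big\rangle+\mathbb E\langle\nabla_zV(\theta_t,z_t),z_t-u_t\rangle+H(\pi_*)-H(\mu_t).$$

As in the previous proof, the last three terms sum over $t$ to at most

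$$\sqrt{T+4}\,L_zD_z\big(18+\operatorname{arsinh}(L_zD_z/d_z)\big).$$

This holds for every sequence, and so for the realized one.

The parameters $\theta_1,\dots,\theta_t$ depend only on copies $1,\dots,t-1$. The first term therefore has the same expectation as $\langle\nabla_\theta V(\theta_t,z_t^t),\theta_t-\theta_*\rangle$. By Lemma 1(c) with $\kappa=1$ and $\delta=\sigma_t^{-2}$, these inner products sum to at most

$$2+7\sum_{t\le T}\sigma_t^{-1}+\Phi_{T+1}^*(\theta_*-\theta_0).$$

Lemma 1(a) completes the proof. ∎

### B.3 Proof of Theorem 2

Subtract a constant so that $\inf V=0$, and translate so that $w_0=0$. Neither change affects $\mathcal F-\mathcal F_*$. Let $Z\sim\pi_*$, $\Delta_b=L_bD_b+M_bD_b^2$ and $K=d_\theta+N\Delta$.

**Step 1: consequences of the growth condition.** Suppose that $y$ and $y'$ differ only in block $b$, by a distance $r$. Along the segment between them, $|dV/dr|\le(L_b^2+M_bV)^{1/2}$. Integrating gives

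$$V(y')\le V(y)+r\sqrt{L_b^2+M_bV(y)}+\frac{M_br^2}4\le2V(y)+L_br+\frac{M_br^2}2.\tag{8}$$

Compare $\mathcal F_*=\mathbb EV(\theta_*,Z)-H(\pi_*)$ with $\mathcal F(\theta',\mathrm{Law}(z'+Z))$, and let $V(\theta',z')\to0$. By (8), $\mathbb EV(\theta_*,Z)\le\Delta_z$. Two more uses of (8) give

$$V(\theta_*,0)\le3\Delta_z,\qquad V(0,0)\le6\Delta.$$

Integration by parts gives

$$d_z=\mathbb E\langle\nabla_zV(\theta_*,Z),Z\rangle\le D_z\sqrt{L_z^2+M_z\Delta_z}\le\Delta_z.$$

In particular, $\Delta\ge1$, $\Lambda\ge1$ and $n\le K$.

**Step 2: the clocks grow polynomially.** Put $\lambda=\sum_b\mathbb E\log v_{T+1}^b$. This is finite and at least $\log(T+4)$. Since $\log v_{t+1}^b-\log v_t^b\ge\delta_t^b/2$, we have $\sum_{t,b}\mathbb E\delta_t^b\le2\lambda$. A clipped round has $\delta_t^b=1/4$ for some $b$. Hence, for $t\le T$,

$$\sum_{s\le t}\mathbb E\,\mathrm{err}_s\le18K\sigma_t\lambda,\qquad\sum_{s\le T}\mathbb P(\mathcal A_s^c)\le8\lambda,\qquad H(v_t)\le2\lambda.\tag{9}$$

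The last bound is Gibbs' inequality with the weights $\prod_b(v^b)^{-2}$, whose sum over $v^b\ge4$ is less than one.

By convexity, $\langle\hat g_s,w_s\rangle\ge\omega_s(U(w_s)-U(0))\ge\omega_sU(w_s)-6N\Delta$. Summing (5) yields

$$\mathbb E\Psi_{t+1}(S_{t+1})+\sum_{s\le t}\mathbb E\,\omega_sU(w_s)\le CtK\lambda.\tag{10}$$

Assumption 2 gives $|g^z|^2\le NL_z^2+M_zU$ and $|g^\theta|^2\le N(NL_\theta^2+M_\theta U)$. Define

$$\Gamma_z^2=NL_z^2+M_zK,\qquad\Gamma_\theta^2=N(NL_\theta^2+M_\theta K).$$

Then $\Gamma_b\ge\varepsilon$, and (10) implies $\sum_{s\le t}\mathbb E|\hat g_s^b|^2\le Ct\lambda\Gamma_b^2$ for all $t\le T$. The clock update gives

$$\frac{(\rho_{t+1}^b)^2}{\sigma_{t+1}^2}\le\frac{(\rho_t^b)^2}{\sigma_t^2}+\frac{|\hat g_t^b|^2+\varepsilon^2}{t+4}.$$

Summing by parts and using $\log(T+4)\le\lambda$, we obtain

$$\mathbb E(\rho_{T+1}^b)^2\le CT\lambda^2\Gamma_b^2.\tag{11}$$

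Jensen's inequality now gives $\lambda\le\sum_b\log(CT\lambda^2\Gamma_b^2/\varepsilon^2)\le C\Lambda+4\log\lambda$. Therefore $\lambda\le C\Lambda$.

The probability that a run returns is $\alpha=T^{-1}\sum_t\mathbb P(\mathcal A_t)$. By (9) and $T\ge C\Lambda^2$, it is at least $1/2$.

**Step 3: the reference measure.** Let $r=1/(N\sqrt{L_\theta^2+M_\theta\Delta})$. Let $\nu$ be the product of $\pi_*^{\otimes N}$ and the uniform law on the ball of radius $r$ about $\theta_*$. Write $\mathrm{vol}(r)$ for the volume of this ball. On the support of $\nu$,

$$U+\log\nu=N\mathcal F_*-\log\mathrm{vol}(r)+X,\qquad X=\sum_i\big[V(\theta,z^i)-V(\theta_*,z^i)\big].$$

The first inequality in (8) gives $\int X_+\,d\nu\le2$. The second, together with Step 1 and (F2), gives $\|U\|_{L^2(\nu)}\le CK$.

For $u\sim\nu$ we have $\|u^z\|_4\le C\sqrt ND_z$ and $|u^\theta|\le D_\theta+r$. The definitions of $\Gamma_b$ and $r$ then give $\Gamma_b\|u^b\|_4\le CK$ for both blocks.

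Put $Q=\rho_{T+1}^b|u^b|$. The function $\log^4$ is concave on $[e^3,\infty)$, so $\|\operatorname{arsinh}Q\|_4\le\log(e^3+2\mathbb EQ)$. Under any coupling, Hölder's inequality and (11) give

$$\mathbb E[Q\operatorname{arsinh}Q]\le\|\rho_{T+1}^b\|_2\,\|u^b\|_4\log(e^3+2\mathbb EQ)\le C\sqrt TK\Lambda^2.$$

By Lemma 1(a) and (9), the right side of Lemma 3 is at most $C(\sqrt TK\Lambda^2+T\Lambda)$.

On $\mathcal A_t$ we have $\langle\hat g_t,w_t-u_t\rangle\ge U(w_t)-U(u_t)$. Off $\mathcal A_t$, this inner product is at least $-U(u_t)$, because $U\ge0$. By Cauchy–Schwarz and (9), the clipped rounds cost at most $CK\sqrt{T\lambda}$ in total. Lemma 3 therefore gives

$$\frac1T\sum_t\mathbb E\,\mathbf 1_{\mathcal A_t}\big[U(w_t)+\log q_t(w_t)\big]\le\alpha\big(N\mathcal F_*-\log\mathrm{vol}(r)\big)+C\Big(\frac{K\Lambda^2}{\sqrt T}+\Lambda\Big).\tag{12}$$

**Step 4: the output.** The gradients are exact, so $\mathcal A_t$ is determined by $(v_t,w_t)$. The output density $\bar\mu$ thus satisfies

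$$\alpha\bar\mu(w)=\frac1T\sum_t\sum_vP_t(v)\,q_t(w|v)\,\mathbf 1_{\mathcal A_t}(v,w).$$

The weights $P_t(v)/T$ sum to one. By convexity of $y\log y$, the left side of (12) is at least $\alpha\big[\int U\,d\bar\mu-H(\bar\mu)+\log\alpha\big]$.

The particles are exchangeable. The chain rule and subadditivity of entropy give

$$\int U\,d\bar\mu-H(\bar\mu)\ge N\,\mathbb E\mathcal F(\hat\theta,\hat\mu)-H(\hat\theta).$$

It remains to bound $H(\hat\theta)$. By Lemma 1(a), $|\theta_t|\le\Psi_t(Y_t)/\varepsilon$. Lemma 1(b) and (10) then give $\mathbb E|\hat\theta|\le R:=CTK\lambda/\varepsilon$. Gibbs' inequality, with the density proportional to $\exp(-d_\theta|\theta|/R)$, gives $H(\hat\theta)\le d_\theta+\log\mathrm{vol}(R)$. Hence

$$H(\hat\theta)-\log\mathrm{vol}(r)\le d_\theta\big(1+\log(R/r)\big)\le Cd_\theta\Lambda.$$

Combining these bounds with (12) and $\alpha\ge1/2$, we find

$$N\big(\mathbb E\mathcal F(\hat\theta,\hat\mu)-\mathcal F_*\big)\le C\Big(\frac{(N\Delta+d_\theta)\Lambda^2}{\sqrt T}+d_\theta\Lambda\Big).$$

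Divide by $N$ and use $\sqrt T\ge\Lambda$. ∎

### B.4 Proof of Theorem 3

Take $c=1/2000$ and $C_0$ sufficiently large. Suppose, for a contradiction, that some $(N,T)$-algorithm satisfies

$$\mathrm{KL}(\hat\mu\|\pi)\le ALW_2(\mu_0,\pi)/\sqrt T+cL\tag{13}$$

for every pair $(V,\mu_0)$ allowed in the theorem. Set

$$q=NT+1,\qquad k=100q,\qquad M=100N^2,\qquad \ell=L/4,\qquad R=2\sqrt d.$$

The hypotheses give $\ell\ge\sqrt d$, $L\le d$ and $k+M\le d/100$.

**Step 1: the targets.** For vectors $a_1,\dots,a_k$, define

$$m(z)=\max_{i\le k}|\langle a_i,z\rangle|,\qquad V(z)=\tfrac12|z|^2-\tfrac12(|z|-R)_+^2+\ell\,m(z).$$

The subgradient oracle uses the smallest maximizing index. Let $\mathcal G$ be the condition that the matrix with columns $a_i$ has all its singular values in $[1/2,2]$. Under $\mathcal G$, the function $V$ is convex and $L$-Lipschitz.

Let $E=\mathrm{span}(a_i)$, and let $\gamma$ be the standard Gaussian law on $E^\perp$. We record three estimates for $Z\sim\pi$ under $\mathcal G$.

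First, along every ray, the radial log-density has derivative at most $d/R-R=-\tfrac32\sqrt d$ beyond radius $R$. Hence $\mathbb E(|Z|-R)_+^2\le1/d$ and $s_\pi\le\|Z\|_2\le3\sqrt d$.

Second, dilating the $E$-component by two gives $\mathbb Ee^{\ell m(Z)/2}\le2^k$. Dilating the whole space and using $V(z/2)\le V(z)/2$ gives $\mathbb Ee^{V(Z)/2}\le2^d$. Consequently,

$$\|m(Z)\|_2\le Ck/\ell,\qquad\pi(|z|>R)\le(2/e)^d.$$

Third, let $\pi'\propto\exp(-|z|^2/2-\ell m(z))$, whose marginal on $E^\perp$ is $\gamma$. We have $\pi/\pi'\le\exp((|z|-R)_+^2/2)$, so $\mathrm{KL}(\pi\|\pi')\le1/(2d)$. The projection of $z$ onto $E$ has norm at most $2\sqrt k\,m(z)$. Applying (F3) on $E^\perp$ gives

$$W_2(\gamma,\pi)\le d^{-1/2}+Ck^{3/2}/\ell.\tag{14}$$

**Step 2: the algorithm cannot discover new directions in $E^\perp$.** Draw the $a_i$ as independent $\mathcal N(0,I/d)$ vectors in a uniformly random subspace of dimension $d-N$. By (F4), $\mathbb P(\mathcal G)\ge0.99$. Give the algorithm $N$ draws from $\mu_0=\gamma$, and let $X$ be their span.

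Conditionally on these draws, the $a_i$ are independent $\mathcal N(0,I/d)$ vectors in $X^\perp$. To see this, note that both descriptions of the joint law are rotation invariant. In both, the two families are mutually orthogonal and have independent Gram matrices with the same laws. These properties determine the joint law.

Treat the output $\hat z$ as a final query. We answer the queries by building an orthonormal system $e_1,\dots,e_{2q}$ in $X^\perp$ as follows.

1. For each query, add a vector to the system so that the query lies in $X+\mathrm{span}(e_j)$. Reveal its inner products with all the $a_i$. This determines the value of $V$ and the maximizing index.
2. Reveal the maximizing $a_i$ in full. Add a vector to the system so that this $a_i$ lies in its span. Reveal the new vector's inner products with all the $a_i$.

When no new direction is needed, add an arbitrary one. The revealed information determines the oracle's answers.

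Each $e_j$ is determined by the past and is orthogonal to its predecessors. Thus, for those $a_i$ not yet revealed in full, the entries $\Gamma_{ij}=\sqrt d\langle a_i,e_j\rangle$ are fresh independent standard Gaussians. Fill the remaining entries with independent standard Gaussians. Then $\Gamma$ is a $k\times2q$ standard Gaussian matrix.

Apply (F4) with $t=4\sqrt q$ to every submatrix of $\Gamma$ with $99q$ rows. All of them have least singular value at least $4.5\sqrt q$, except with probability $(100e)^qe^{-8q}\le0.01$.

At least $99q$ of the $a_i$ are never revealed in full. Write $\hat z=x+\sum_jy_je_j$ with $x\in X$. For those indices, $\sqrt d\langle a_i,\hat z\rangle=(\Gamma y)_i$. So, with probability at least $0.99$,

$$\mathrm{dist}(\hat z,X)=|y|\le2.5\sqrt d\;m(\hat z).\tag{15}$$

**Step 3: a good initialization forces the output to stay near $X$.** On $\mathcal G$, the variational formula for KL, together with Step 1, (13) and (14), gives

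$$\frac\ell2\int m\,d\hat\mu\le\mathrm{KL}(\hat\mu\|\pi)+k\le4c\ell+c+\frac{CAk^{3/2}}{\sqrt T}+k.$$

The last three terms total at most $CAN^{3/2}T$, while $\ell\ge\tfrac c4\sqrt{C_0}\,AN^{3/2}T$. For large $C_0$, the right side is therefore at most $8c\ell$. Hence $\int m\,d\hat\mu\le0.008$.

By Markov's inequality, $\mathbb P(\mathcal G,\ m(\hat z)>0.08)\le0.1$. With (15), this gives

$$\mathbb P\big(\mathcal G,\ \mathrm{dist}(\hat z,X)\le\sqrt d/5\big)\ge0.88.\tag{16}$$

**Step 4: a discrete initialization looks the same.** Keep the same random target. Now let $\mu_0$ be the empirical measure of $M$ independent draws from $\gamma$. With probability at least $0.99$, the algorithm's $N$ draws select distinct atoms. Given this event, the target and the algorithm's input have the same joint law as in Step 2.

Let $F$ be the span of $E$ and all $M$ atoms, and put

$$\mathcal S=\{z:\mathrm{dist}(z,F)\le\sqrt d/5\}.$$

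Since $X\subset F$, (16) implies $\mathbb E[\mathbf 1_{\mathcal G}\,\hat\mu(\mathcal S)]\ge1/2$.

The set $\mathcal S$ has very little target mass. Under $\pi'$, the projection onto $F^\perp$ is a standard Gaussian of dimension at least $d/2$. The chi-squared Chernoff bound gives $\pi'(\mathcal S)\le(2e/25)^{d/4}$. Since $\pi\le\pi'$ on $\{|z|\le R\}$,

$$\pi(\mathcal S)\le(2e/25)^{d/4}+(2/e)^d\le2e^{-0.3d}.$$

Data processing gives $\mathrm{KL}(\hat\mu\|\pi)\ge\hat\mu(\mathcal S)\log(1/\pi(\mathcal S))-\log2$. Therefore

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathrm{KL}(\hat\mu\|\pi)\big]\ge0.15d-2.$$

On the other hand, $\mathbb E[\mathbf 1_{\mathcal G}W_2(\mu_0,\pi)]\le\sqrt d+3\sqrt d$. So (13) bounds the same expectation by $4cd+cL\le5cd$. For $C_0$ large, this is a contradiction. ∎
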